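\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][\!]{\noindent{\em Proof #1. }}{\hfill$\blacksquare$\vskip 6pt}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Suppression of oscillations in delayed neural fields\\ by a single generic electrode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
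\maketitle

\paragraph{Keywords.} delayed neural fields, output feedback, scalar input, pulse-width modulation, continuation of fixed points, deep brain stimulation.

\paragraph{Abstract.}
Proportional feedback stabilizes two-population delayed neural fields whose uncontrolled population is contracting \cite{CDPS,BTCA}, but it measures and stimulates the other population independently at every point. We prove that one scalar stimulation and one scalar recording, with any latency, are enough to suppress oscillations. We keep the contraction assumption, and require continuous data and smooth bounded activation functions, with an exponential tail for the stimulated population. For every such field and a generic positive stimulation profile, a model-based controller brings all solutions arbitrarily close to an equilibrium of the unstimulated field and holds them there with an arbitrarily small duty cycle. If the field is generic too and the recording is noise-free, one controller that knows nothing about the model gives exact convergence with finite total stimulation.

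\section{Introduction}

We consider the delayed neural fields of \cite{CDPS,BTCA}, driven by a \emph{scalar} input $u$ and observed through a \emph{scalar} output $y$:
\begin{subequations}\label{eq:z}
\begin{align}
\tau_1(r)\frac{\partial z_1}{\partial t}(r,t)&=-z_1(r,t)+S_1\Big(I_1(r)+\alpha(r)u(t)+\sum_{j=1}^2\int_\Omega w_{1j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Big),\\
\tau_2(r)\frac{\partial z_2}{\partial t}(r,t)&=-z_2(r,t)+S_2\Big(I_2(r)+\sum_{j=1}^2\int_\Omega w_{2j}(r,r')z_j(r',t-d_j(r,r'))\dd r'\Big),\\
y(t)&=\int_\Omega\beta(r)z_1(r,t)\dd r.
\end{align}
\end{subequations}
Here $z_i$ is the activity of population $i$ over the tissue $\Omega\subset\R^q$. The \emph{field} is specified by the time constants $\tau_i$, the activation functions $S_i$, the external inputs $I_i$, the synaptic kernels $w_{ij}$ and the delays $d_j$. The \emph{electrode} is specified by the stimulation profile $\alpha$ and the recording profile $\beta$. In the application to Parkinson's disease, the populations are the subthalamic nucleus and the external globus pallidus, and the goal is to stop their oscillations \cite{DCPS}.

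It is shown in \cite{CDPS} that the law $u(r,t)=-k(z_1(r,t)-z_{\mathit{ref}}(r))$ achieves this for large $k$, provided the second population is contracting. The equilibrium of that closed loop is constructed in \cite{BTCA} by a fixed point argument going back to \cite{FVG}. This law needs a separate sensor and actuator at each point of the tissue, whereas a contact of an implanted electrode delivers one signal and records one average. In \cite{CDPS}, a spatially uniform signal is treated under additional conditions, through the robustness of the distributed law. The later works \cite{BCA,TC} also use distributed inputs. So does \cite{BR}, where the input is confined to a thick set and the coupling is assumed to be small.

In this paper, we show that a single generic electrode suffices, with no restriction on the size of $w_{11}$, $w_{12}$, $w_{21}$, the delays or the initial condition. Silencing the first population by a large constant input would stop oscillations trivially. Our target is instead an equilibrium of the \emph{unstimulated} field, which may have any number of unstable modes, and the stimulation eventually becomes negligible on average.

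The proof turns the fixed point argument into a control strategy. Fast inhibitory pulses multiply $S_1$ by an adjustable factor $\theta\in[0,1]$, so the electrode can physically realize a homotopy of the kind behind Schaefer's theorem. This gives a continuum of equilibria from the silenced field to the unstimulated one. Pulses of different amplitudes, passed through $S_1$, act as different actuators and sensors, and they allow the state to be carried along this continuum.

Several ingredients are borrowed. Moving along steady states is the method of \cite{CT,PZ}, and a related open-and-closed argument appears in \cite{JL}. Distinct input gains and exponential tails were used in \cite{SS} to prove controllability of finite networks $\dot x=\tanh(Ax+Bu)$, which have neither leak nor delay. Resetting by a strong stimulus appears in \cite{Tass}, and averaging of fast pulses is classical \cite{Warga}. We also use the search through candidate controllers of \cite{Mar,FB}, and a dimension count in the style of \cite{SYC}.

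\section{Main results}

Throughout, the profiles $\alpha,\beta:\Omega\to\R_{>0}$ are continuous, and the field satisfies the following assumptions.
\begin{itemize}
\item[(A1)] $\Omega$ is the closure of a nonempty bounded open set. The maps $\tau_i>0$, $I_i$, $w_{ij}$ and $d_j:\Omega^2\to[0,\bar d]$ are continuous. Each $S_i$ is $C^2$ and bounded, with bounded first and second derivatives.
\item[(A2)] $\ell\|w_{22}\|_{L^2(\Omega^2)}<1$, where $\ell:=\sup|S_2'|$.
\item[(A3)] For some $c>0$ and $\kappa'>\kappa>0$, we have $S_1^{(j)}(s)=c\kappa^j\ee^{\kappa s}+O(\ee^{\kappa's})$ as $s\to-\infty$, for $j=0,1,2$.
\end{itemize}
Condition (A2) is the contraction assumption of \cite{CDPS}, in the form given in \cite{BCA}. Condition (A3) holds for logistic sigmoids.

Let $X:=C(\Omega)^2$ and $\XX:=C([-\bar d,0];X)$, with supremum norms, and write $z_t:=z(t+\cdot)\in\XX$. A \emph{controller with latency $d_c\geq0$} is a rule producing a piecewise constant input such that $u(t)$ depends only on $y|_{[0,t-d_c]}$. The first two theorems use the notions of admissibility and nondegeneracy, given in Definition~\ref{def}. The third shows that both are generic.

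\begin{thm}\label{th:main}
Assume (A1)--(A3) and let the electrode be admissible. There exist an equilibrium $z^\star$ of \eqref{eq:z} with $u=0$ and a finite set $U\subset\R$ with the following property. For all $\eps>0$ and $d_c\geq0$, there is a $U$-valued controller with latency $d_c$ under which every solution satisfies
\begin{equation}\label{eq:goal}
\|z(t)-z^\star\|\leq\eps,\qquad \operatorname{meas}\{s\in[t,t+1]:u(s)\neq0\}\leq\eps
\end{equation}
for all $t\geq T$. The time $T$ is uniform over bounded sets of initial histories.
\end{thm}

\begin{thm}\label{th:univ}
For each $d_c\geq0$, there is one controller with latency $d_c$, independent of the field and of the electrode, with the following property. If (A1)--(A3) hold, the electrode is admissible and the system is nondegenerate, then every closed-loop solution converges in $X$ to an equilibrium of \eqref{eq:z} with $u=0$, and $\int_0^\infty|u(t)|\dd t<\infty$.
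\end{thm}

For an integer $\nu\geq0$, let $C^\nu$ be the Banach space of restrictions to $\Omega$ of the $C^\nu$ functions on a closed cube containing $\Omega$, and let $C^\nu_+$ be its open subset of positive functions.

\begin{thm}\label{th:gen}
Assume (A1)--(A3), and fix $\beta$ and $\nu$.
\begin{itemize}
\item[(i)] Every injective $\alpha$, such as a strictly monotone profile on an interval, gives an admissible electrode.
\item[(ii)] In any dimension, the $\alpha$ that give an admissible electrode form a residual subset of $C^\nu_+$.
\item[(iii)] Fix all data of the field except $w_{11}$ and $I_1$. For $(w_{11},I_1)$ in an open dense subset of $C(\Omega^2)\times C(\Omega)$, the system is nondegenerate for an open dense set of $\alpha\in C^\nu_+$.
\end{itemize}
\end{thm}

\subsection{Averaged fields and responses to pulses}

We identify elements of $X$ with constant histories, multiply them componentwise, and complexify when discussing spectra. Constants denoted by $C$ may change from line to line. For $\phi\in\XX$, set
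\[
(\WW\phi)_i(r):=\sum_{j=1}^2\int_\Omega w_{ij}(r,r')\phi_j(r',-d_j(r,r'))\dd r',\qquad x(\phi):=I+\WW\phi.
\]
By uniform continuity of $w_{ij}$ and $d_j$ and the Arzel\`a--Ascoli theorem,
\begin{equation}\label{eq:cpt}
\text{$\WW$ maps bounded sets of histories, equi-Lipschitz in time, to relatively compact sets.}
\end{equation}

We use two modifications of the unstimulated field. The \emph{attenuated field} with factor $\theta\in[0,1]$ has $\theta S_1(s)$ in place of $S_1(s)$. The \emph{averaged field} with weights $p$, a probability vector on a finite set of amplitudes, has $\sum_ap_aS_1(s+a\alpha(r))$ in place of $S_1(s)$. All these equations have globally Lipschitz $C^1$ right-hand sides. Their solutions are therefore global and depend in a $C^1$ way on histories and parameters.

Let $\bar S$ bound $|S_1|$ and $|S_2|$. Let $\BB$ be the set of histories bounded by $\bar S+1$ and Lipschitz in time with constant $(2\bar S+1)/\min\tau$. Whatever the input or the weights, $\BB$ is forward invariant, and solutions enter it in a time that is uniform over bounded sets. A solution is \emph{ancient} if it is defined and bounded on $(-\infty,0]$. It is then bounded by $\bar S$. We denote by $\Att$ the set of histories of ancient solutions of the unstimulated field.

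The linearization of any of these fields at an equilibrium $\bar z$ is the case $f=0$ of
\begin{equation}\label{eq:lin}
\tau\dot e=-e+D\,\WW e_t+f,
\end{equation}
where $D\in X$ collects the slopes of the activation functions. Let $W_\lambda$ be the compact operator on $X$ with kernels $w_{ij}\ee^{-\lambda d_j}$, let $W_\lambda^\top$ be the transposed integral operator, and put $\Delta(\lambda):=1+\lambda\tau-DW_\lambda$. A \emph{right mode} $\xi$ and a \emph{left mode} $\psi$ are nonzero elements of $X$ such that
\begin{equation}\label{eq:modes}
(1+\lambda\tau)\xi=DW_\lambda\xi,\qquad (1+\lambda\tau)\psi=W_\lambda^\top(D\psi),\qquad \operatorname{Re}\lambda\geq0.
\end{equation}
Thus the word ``mode'' always refers to the closed right half-plane, where $\Delta(\lambda)$ is Fredholm of index zero.

\begin{defn}\label{def}
A \emph{response} is a function $\Phi(a)=\int_\Omega G(r,a\alpha(r))\dd r$ of $a\in\R$, where $G(\cdot,s)$ is one of
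\[
\text{(a) }\ \psi_1S_1(x_1(\bar z)+s),\qquad
\text{(b) }\ \frac{\beta}{\tau_1}(W_\lambda\xi)_1S_1'(x_1(\bar z)+s),\qquad
\text{(c) }\ \frac{\beta}{\tau_1}\big[S_1(x_1(\phi)+s)-S_1(x_1(\tilde\phi)+s)\big].
\]
In (a) and (b), $\psi$ and $\xi$ are modes at an equilibrium $\bar z$ of an attenuated field. In (c), $\phi,\tilde\phi\in\Att$ and $x_1(\phi)\neq x_1(\tilde\phi)$. The electrode is \emph{admissible} if no response is constant.

The system is \emph{nondegenerate} if, at each equilibrium of the unstimulated field, $\Delta(0)$ is invertible and every left mode satisfies $\int_\Omega\alpha D_1\psi_1\neq0$.
\end{defn}

Types (b) and (c) arise from measurements. While $u=a$, we have $\dot y(t)=Y_a(z_t)$, where
\[
Y_a(\phi):=\int_\Omega\frac{\beta}{\tau_1}\big[S_1(x_1(\phi)+a\alpha)-\phi_1(\cdot,0)\big]\dd r.
\]
Up to terms independent of $a$, the responses (b) and (c) equal $Y_a'(\bar z)(\ee^{\lambda\cdot}\xi)$ and $Y_a(\phi)-Y_a(\tilde\phi)$. A \emph{probe} is a short pulse $u=a$, and its \emph{reading} is the difference quotient of $y$ over the pulse. The map $Y_a$ is Lipschitz uniformly in $a$. Hence, for states in $\BB$, the reading differs from $Y_a(z_t)$ by at most $C$ times the width of the pulse, with $C$ independent of $a$.

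Weights $p$ on a finite set $U$ are \emph{played in frames of length $\delta$} as follows. Each frame starts with one probe of width $\delta^2$ for each $a\in U$. The rest of the frame is shared among the amplitudes in the proportions $p_a$. In $\BB$, the map $t\mapsto x(z_t)$ is uniformly Lipschitz. The true solution therefore solves the averaged equation with an additive error that is bounded and has integral $O(\delta^2)$ over each frame. By Gr\"onwall's lemma,
\begin{equation}\label{eq:avg}
\text{true and averaged solutions from the same history in $\BB$ differ by $O(\delta)$ on bounded intervals,}
\end{equation}
uniformly in the history and in the weights.

\subsection{Preliminary lemmas}

Assumption (A2) is used only through the first lemma.

\begin{lem}\label{lem:gain}
There is $C_0$ such that every ancient solution of \eqref{eq:lin}, with $f=0$ and a bounded continuous $D(t)$ such that $|D_2|\leq\ell$, satisfies
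\[
\sup_{t\leq0}\|e(t)\|\leq C_0\sup_{t\leq0}\|D_1(t)(\WW e_t)_1\|.
\]
Moreover, all modes satisfy $\xi_1\neq0$, $(W_\lambda\xi)_1\neq0$ and $D_1\psi_1\neq0$.
\end{lem}

\begin{proof}
Let $E_i(r):=\sup_{t\leq0}|e_i(r,t)|$. Variation of constants from $-\infty$ gives $E_i\leq\sup_t|D_i(\WW e_t)_i|$. In particular, $E_2(r)\leq\ell\sum_j\int|w_{2j}(r,r')|E_j(r')\dd r'$. Taking $L^2$ norms and using (A2) gives $\|E_2\|_{L^2}\leq C\sup E_1$. Substituting back gives $\sup E_2\leq C\sup E_1$, and the estimate follows.

Applied to $\ee^{\lambda t}\xi$, the estimate shows that $(1+\lambda\tau_1)\xi_1=D_1(W_\lambda\xi)_1\neq0$. If $D_1\psi_1=0$, then \eqref{eq:modes} gives $\|\psi_2\|_{L^2}\leq\ell\|w_{22}\|_{L^2}\|\psi_2\|_{L^2}$. Hence $\psi_2=0$, and then $\psi=0$.
\end{proof}

By the mean value formula, the estimate applies to the difference of two ancient solutions of the same field. In particular, \emph{two such solutions with the same $x_1(z_t)$ for all $t\leq0$ coincide}.

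\begin{lem}\label{lem:cpt}
Let $H:X\to X$ be Lipschitz and $T_k\to\infty$. Let $e^k$ be uniformly bounded on $[-T_k-\bar d,0]$ and solve $\tau\dot e^k=-e^k+H(\WW e^k_t)+f^k$ on $[-T_k,0]$. Assume that the $f^k$ are uniformly bounded and that $\int_s^tf^k\to0$ in $X$ for all $s<t\leq0$. Then a subsequence of $e^k$ converges, locally uniformly in time, to an ancient solution of $\tau\dot e=-e+H(\WW e_t)$.
\end{lem}

\begin{proof}
The $e^k$ are equi-Lipschitz on $[-T_k,0]$. By \eqref{eq:cpt}, $H(\WW e^k_s)$ stays in a fixed compact set for $s\geq\bar d-T_k$. For each fixed $t$, variation of constants gives
\[
e^k(t)=\int_{\bar d-T_k}^t\tau^{-1}\ee^{-(t-s)/\tau}H(\WW e^k_s)\dd s+o(1).
\]
To see that the contribution of $f^k$ tends to zero, approximate the exponential weight by compactly supported step functions of $s$. The displayed integrals are equicontinuous in $r$, so $\{e^k(t)\}_k$ is relatively compact. We conclude by the Arzel\`a--Ascoli theorem, passing to the limit in the integrated equation.
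\end{proof}

In particular, $\Att$ is compact. Equilibria and modes have a similar property. Consider a sequence of fields whose data converge uniformly, and whose activation functions and slopes converge uniformly on bounded sets. Since $W_0$ is compact, any sequence of their equilibria has a subsequence converging to an equilibrium of the limit field. In \eqref{eq:modes}, $\lambda$ stays bounded, and $W_\lambda$ and $W_\lambda^\top$ are compact and continuous in $\lambda$. So normalized modes also converge to modes along a subsequence. We refer to this as \emph{compactness of modes}.

The next lemma describes the sampled linearization. For constant $f\in X$, write the solution of \eqref{eq:lin} at time $h$ as $e_h=\sA e_0+\sE f$.

\begin{lem}\label{lem:samp}
Consider an equilibrium of the unstimulated field or of an averaged field.
\begin{itemize}
\item[(a)] Only finitely many $\lambda$ carry modes. If $e\neq0$ is an ancient solution of \eqref{eq:lin} with $f=0$, then the complex span of $\{e_t:t\leq0\}$ contains $\ee^{\lambda\cdot}\xi$ for some right mode $\xi$.
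\item[(b)] For all small $h>0$, $\sA$ has essential spectral radius less than $1$. Each eigenvalue of modulus at least $1$ has the form $\ee^{\lambda h}$ with $|\lambda|h<\pi$. Its right eigenvectors are the histories $\ee^{\lambda\cdot}\xi$, with $\xi$ a right mode for $\lambda$. For each of its left eigenvectors $L$, there is a left mode $\psi$ such that $L(\sE f)=\int_\Omega\psi\cdot f$ for all $f\in X$.
\end{itemize}
\end{lem}

\begin{proof}
For $f=0$ and $t\geq\bar d$,
\[
e(t)=\ee^{-(t-\bar d)/\tau}e(\bar d)+\int_{\bar d}^t\tau^{-1}\ee^{-(t-s)/\tau}D\,\WW e_s\dd s.
\]
By \eqref{eq:cpt}, the solution operator $\mathcal T(t):e_0\mapsto e_t$ therefore satisfies, for $t\geq2\bar d$,
\begin{equation}\label{eq:split}
\mathcal T(t)=\text{a compact operator}+\text{an operator of norm at most }C\ee^{-t/\max\tau}.
\end{equation}
This also holds for a continuous time-dependent $D$, with $C$ depending on $D$ only through $\sup\|D\|$.

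Thus $\mathcal T$ is a quasi-compact semigroup. By \cite[Section V.3]{EN}, there is an invariant splitting $\XX=\XX_u\oplus\XX_s$ such that $\mathcal T$ decays exponentially on $\XX_s$, $\dim\XX_u<\infty$, and $\mathcal T(t)=\ee^{t\Lambda}$ on $\XX_u$, with the spectrum of $\Lambda$ in $\{\operatorname{Re}\lambda\geq0\}$. The eigenvectors of $\Lambda$ are exactly the histories $\ee^{\lambda\cdot}\xi$. The histories of an ancient solution have no component in $\XX_s$, so they span a $\Lambda$-invariant subspace of $\XX_u$. This proves (a).

Take $h$ such that $|\lambda|h<\pi$ on the spectrum of $\Lambda$. Then $\Lambda$ is a polynomial in $\ee^{h\Lambda}$, so the two have the same left and right eigenvectors. Only the last claim remains, for a functional $L\neq0$ such that $L\mathcal T(t)=\ee^{\lambda t}L$.

For $g\in X$, let $e$ solve \eqref{eq:lin} with $e_0=0$ and $f(t)=\ee^{\lambda t}g$. Then $e_{t+s}=\mathcal T(s)e_t+\ee^{\lambda t}e_s$, so $t\mapsto\ee^{-\lambda t}L(e_t)$ is continuous and additive. It thus equals $t\psi(g)$ for some $\psi\in X^*$. By superposition and density of step functions,
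\begin{equation}\label{eq:voc}
L(e_t)=\ee^{\lambda t}L(e_0)+\int_0^t\ee^{\lambda(t-s)}\psi(f(s))\dd s
\end{equation}
for every continuous forcing $f$. Every $C^1$ history can be reached from $0$ by some forcing, and these histories are dense, so $\psi\neq0$. The function $\ee^{\lambda t}g$ solves \eqref{eq:lin} with $f=\ee^{\lambda t}\Delta(\lambda)g$, so \eqref{eq:voc} gives $\psi\Delta(\lambda)=0$. Hence the pair of measures $\psi$ satisfies the second equation of \eqref{eq:modes}. Its right-hand side has a continuous density, so $\psi$ is a left mode. Finally, \eqref{eq:voc} gives the claim after multiplying $\psi$ by $\int_0^h\ee^{\lambda s}\dd s\neq0$.
\end{proof}

The following local stabilization result is of a standard type. We prove the form that we need.

\begin{lem}\label{lem:stab}
Let $F:\XX\times\R^m\to\XX$ and $Y:\XX\to\R^{m'}$ be $C^1$, with $F(\bar z,0)=\bar z$ and $\bar Y:=Y(\bar z)$. Let $(\sA,\sB)$ and $\sC$ be their derivatives at $(\bar z,0)$ and $\bar z$. Assume that $\sA$ has essential spectral radius less than $1$. For eigenvalues of modulus at least $1$, assume that no left eigenvector annihilates the range of $\sB$ and no right eigenvector lies in $\ker\sC$.
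\begin{itemize}
\item[(a)] For some bounded $K$, the spectral radius of $\sA+\sB K$ is less than $1$.
\item[(b)] For each $N\geq1$, there are rational matrices $P,Q,R$, an equivalent norm $|\cdot|$, and constants $\gamma<1$, $\rho_0>0$ and $C$, with the following property. If
\begin{equation}\label{eq:ctrl}
\chi_{n+1}=P\chi_n+Q(\hat Y_{n-N}-\bar Y),\qquad v_n=R\chi_n,
\end{equation}
and $\|\phi_{n+1}-F(\phi_n,v_n)\|+\|\hat Y_n-Y(\phi_n)\|\leq\delta_n$, then the vector
$\zeta_n:=(\phi_n-\bar z,\hat Y_{n-1}-\bar Y,\dots,\hat Y_{n-N-1}-\bar Y,\chi_n)$ satisfies
\begin{equation}\label{eq:iss}
|\zeta_{n+1}|\leq\gamma|\zeta_n|+C\delta_n\qquad\text{whenever }|\zeta_n|\leq\rho_0.
\end{equation}
\item[(c)] If $1$ is not an eigenvalue of $\sA$, then (b) also holds with $\hat Y_{n-N}-\hat Y_{n-N-1}$ in place of $\hat Y_{n-N}-\bar Y$ in \eqref{eq:ctrl}.
\end{itemize}
\end{lem}

\begin{proof}
Split off the finite-dimensional spectral subspace of the eigenvalues of modulus at least $1$. Hautus' test gives a stabilizing feedback on it. Extended by zero on the complement, it makes $\sA+\sB K$ block triangular with stable diagonal blocks. This proves (a).

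For (b) and (c), append the last $N+1$ outputs to the state of the linearized system. This adds a nilpotent block. For an eigenvalue $\sigma$ with $|\sigma|\geq1$, left eigenvectors vanish on the new block. A right eigenvector with first component $\phi$ produces the delayed output $\sigma^{-N}\sC\phi$ in case (b), and $\sigma^{-N}(1-\sigma^{-1})\sC\phi$ in case (c). So the enlarged system satisfies the same hypotheses. We denote it again by $(\sA,\sB,\sC)$, with state $\omega=\omega^u+\omega^s$ split as above.

Choose $K$ and $M$ such that $\sA_u+\sB_uK$ and $\sA_u-M\sC_u$ are stable. For an integer $J$, consider the finite-dimensional controller
\[
v_n=K\hat\omega_n,\qquad
\hat\omega_{n+1}=\sA_u\hat\omega_n+\sB_uv_n+M\Big(\sC\omega_n-\sC_u\hat\omega_n-\sum_{j=1}^J\sC\sA_s^{j-1}\sB_sv_{n-j}\Big).
\]
For $n\geq J$, the error $\tilde\omega:=\omega^u-\hat\omega$ obeys
\[
\tilde\omega_{n+1}=(\sA_u-M\sC_u)\tilde\omega_n-M\sC\sA_s^J\omega^s_{n-J}.
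\]
Hence $(\tilde\omega,\omega^u,\omega^s)$ solves a stable triangular system independent of $J$, perturbed by one delayed term whose coefficient tends to $0$ as $J\to\infty$. In an adapted norm, its size $b_n$ satisfies $b_{n+1}\leq\gamma_0b_n+\gamma_1b_{n-J}$, with $\gamma_0+\gamma_1<1$ for large $J$. The linear closed loop then has spectral radius less than $1$. This persists for nearby rational matrices. Choose a norm in which the closed loop is a strict contraction. The nonlinear remainder is $o(|\zeta_n|)$, which gives \eqref{eq:iss}.
\end{proof}

\subsection{Reaching an equilibrium}

In this subsection and the next, the electrode is admissible. We first show that finitely many amplitudes are enough. Let $U_k:=2^{-k}\mathbb Z\cap[-k,k]$. For $\theta\in[0,1]$ and $\eta\in[0,1/k]$, define weights on $U_k$ by
\[
p^{\theta,\eta}_a:=(1-\eta)\big(\theta\,\mathbf 1_{a=0}+(1-\theta)\mathbf 1_{a=-k}\big)+\frac{\eta}{\#U_k}.
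\]

\begin{lem}\label{lem:fin}
For all large $k$ and all $\eta\in[0,1/k]$, the averaged fields with weights $p^{\theta,\eta}$ have the following properties, where $Y:=(Y_a)_{a\in U_k}$.
\begin{itemize}
\item[(a)] Let $\theta\in[0,1]$ and let $\bar z$ be an equilibrium. For each left mode $\psi$, the map $a\mapsto\int_\Omega\psi_1S_1(x_1(\bar z)+a\alpha)$ is not constant on $U_k$. For each right mode $\xi$, $Y'(\bar z)(\ee^{\lambda\cdot}\xi)\neq0$.
\item[(b)] For $\theta=0$, there is at most one ancient solution.
\item[(c)] For $\theta=1$, if $\bar z$ is an equilibrium and $z$ is an ancient solution with $Y(z_t)=Y(\bar z)$ for all $t\leq0$, then $z=\bar z$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that one of the properties fails along a sequence $k\to\infty$, with $\theta_k\to\theta$. Since $\min\alpha>0$, (A3) shows that the averaged activation functions converge to $\theta S_1$, together with their slopes, uniformly on bounded sets. The sets $U_k$ increase and have dense union.

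If (a) fails, compactness of modes yields a constant response of type (a) or (b), which is excluded.

For (b), the slopes of the first population tend to zero uniformly over the inputs of ancient solutions. Lemma~\ref{lem:gain} then gives $\sup\|e\|\leq\frac12\sup\|e\|$ for the difference $e$ of two such solutions. So (b) cannot fail for large $k$.

If (c) fails for $z^k$ and $\bar z^k$, put $s_k:=\sup_{t\leq0}\|z^k(t)-\bar z^k\|>0$. After a time shift, we may assume that $\|z^k(0)-\bar z^k\|\geq s_k/2$. Along a subsequence, $s_k\to s$ and $\bar z^k$ converges to an equilibrium $\bar z$ of the unstimulated field.

Suppose that $s>0$. Lemma~\ref{lem:cpt} gives an ancient solution $z\neq\bar z$ of the unstimulated field with $Y_a(z_t)=Y_a(\bar z)$ for all $a\in\R$ and $t\leq0$. Responses of type (c) are not constant, so $x_1(z_t)=x_1(\bar z)$ for all $t\leq0$. Then $z=\bar z$ by Lemma~\ref{lem:gain}, a contradiction.

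Suppose that $s=0$. The functions $(z^k-\bar z^k)/s_k$ solve the linearization at $\bar z$ with a forcing that tends uniformly to zero. Lemma~\ref{lem:cpt} gives an ancient solution $e\neq0$ of this linearization with $Y_a'(\bar z)e_t=0$ for all $a$ and $t\leq0$. By Lemma~\ref{lem:samp}(a), some response of type (b) is constant, again a contradiction.
\end{proof}

Fix such a $k$ and set $U:=U_k$. Let $\eta>0$, and let $\bar z$ be an equilibrium for the weights $p=p^{\theta,\eta}$. All these weights are positive, so $p+v$ is a probability vector for small $v\in\R^U$ with $\sum_av_a=0$. Let $F_p(\phi,v)$ be the history at time $h$ of the averaged field with weights $p+v$, started from $\phi$. Its derivative in $v$ at $(\bar z,0)$ is
\[
\sB v=\sE\Big(\sum_av_aS_1(x_1(\bar z)+a\alpha),\ 0\Big).
\]
By Lemmas~\ref{lem:samp}(b) and \ref{lem:fin}(a),
\begin{equation}\label{eq:hautus}
\text{for small $h$, the pair $(F_p,Y)$ satisfies the hypotheses of Lemma~\ref{lem:stab} at $\bar z$.}
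\end{equation}

Call $\phi\in\XX$ \emph{attainable} if, for each neighborhood of $\phi$, some piecewise constant schedule of weights on $U$, of finite duration, steers \emph{all} of $\BB$ into that neighborhood. By \eqref{eq:avg}, a true $U$-valued input then does the same. By Gr\"onwall's lemma and invariance of $\BB$, we may take its switching times and its duration rational, and its duration at least $1$. The central step is the following lemma.

\begin{lem}\label{lem:main}
For each $\eta\in(0,1/k]$, the averaged field with weights $p^{1,\eta}$ has an attainable equilibrium $\bar z^\eta$. Along a sequence $\eta\to0$, these converge to an attainable equilibrium $z^\star$ of the unstimulated field.
\end{lem}

\begin{proof}
The set of attainable histories is closed. By continuous dependence, it is also forward invariant under every schedule of weights.

Fix $\eta>0$. The equilibria for the weights $p^{\theta,\eta}$ are the fixed points of
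\[
H(\theta,z):=\Big(\sum_ap^{\theta,\eta}_aS_1(x_1(z)+a\alpha),\ S_2(x_2(z))\Big).
\]
The map $H:[0,1]\times X\to X$ is continuous, has bounded range, and maps bounded sets to relatively compact sets. For such a map, the continuation theorem \cite{LS,Bro} gives a connected set $\mathcal C\subset\{(\theta,z):z=H(\theta,z)\}$ that meets both $\{\theta=0\}$ and $\{\theta=1\}$. Let $\mathcal C'$ be the set of points of $\mathcal C$ whose second component is attainable. It is closed in $\mathcal C$.

It is nonempty. Indeed, let $(0,z^0)\in\mathcal C$. By Lemma~\ref{lem:fin}(b), $z^0$ is the only ancient solution for the weights $p^{0,\eta}$. The solutions starting in $\BB$ thus converge to $z^0$ uniformly, since otherwise Lemma~\ref{lem:cpt} would produce another ancient solution.

It is open in $\mathcal C$. Let $(\bar\theta,\bar z)\in\mathcal C'$. By \eqref{eq:hautus} and Lemma~\ref{lem:stab}(a), choose $h$, $K$ and a norm in which $\sA+\sB K$ is a strict contraction. For $(\theta,z)\in\mathcal C$ close to $(\bar\theta,\bar z)$, the map
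\[
\phi\mapsto F_{p^{\theta,\eta}}\big(\phi,K(\phi-z)\big)
\]
fixes $z$. By continuity of its derivative, it is a contraction on a ball around $z$ whose radius does not depend on $(\theta,z)$, and on which it uses valid weights. If $(\theta,z)$ is close enough, this ball contains $\bar z$. The iterates of $\bar z$ are attainable and converge to $z$, so $z$ is attainable.

Hence $\mathcal C'=\mathcal C$, which provides $\bar z^\eta$. The last claim follows from compactness of equilibria and closedness of the attainable set.
\end{proof}

\subsection{Construction of the controllers}

\begin{proof}[of Theorem~\ref{th:main}]
Take $U$ and $z^\star$ as above. Given $\eps$, choose $\eta\leq\eps/4$ such that $\bar z:=\bar z^\eta$ satisfies $\|\bar z-z^\star\|\leq\eps/2$, and put $p:=p^{1,\eta}$. Choose $h$ as in \eqref{eq:hautus} and $N\geq1$ with $Nh\geq d_c$, and apply Lemma~\ref{lem:stab}(b).

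\emph{The controller.} It alternates two phases, starting with the first. A \emph{transfer} applies a fixed input $u^\sharp$ of finite duration. A \emph{hold} consists of steps $n=0,1,\dots$ of length $h$. Step $n$ plays the weights $p+v_n$ in frames of length $\delta$, where $h/\delta$ is an integer. The vector $\hat Y_n$ collects the readings of its first frame, and $v_n$ is given by \eqref{eq:ctrl}, with $\chi_0=0$ and $\hat Y_j=\bar Y$ for $j<0$. This respects the latency. The hold is aborted, and a new transfer starts, as soon as $\|\chi_n\|>\rho$, or a reading of this hold is received that differs from the corresponding $Y_a(\bar z)$ by more than $\rho$.

We now choose $\rho$, $\delta$ and $u^\sharp$. We take $\rho$ so small that $\|\chi_n\|\leq\rho$ makes $p+v_n$ a probability vector with weight at least $1-\eps/2$ at the amplitude $0$. Let $\phi_n$ be the history at the start of step $n$. Once the state is in $\BB$, \eqref{eq:avg} gives \eqref{eq:iss} with $\delta_n=O(\delta)$.

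\emph{Passing the tests localizes the state.} We claim that for each $\rho'>0$ there is $n_1$ with the following property for all small $\rho$ and $\delta$. If a solution in $\BB$ passes all the tests relating to $n_1$ consecutive steps, then its history at the end of these steps is within $\rho'$ of $\bar z$.

Otherwise, there are counterexamples with $n_1\to\infty$ and $\rho,\delta\to0$. Shift their final times to $0$. They solve the averaged equation with weights $p$, up to bounded errors whose integrals over fixed intervals tend to zero. They also satisfy $\|Y(z_t)-\bar Y\|\leq C(\rho+\delta)$ throughout. Lemma~\ref{lem:cpt} yields an ancient solution $z\neq\bar z$ with $Y(z_t)=\bar Y$ for all $t\leq0$. This contradicts Lemma~\ref{lem:fin}(c).

The remaining components of $\zeta_n$ are tested directly. We can thus fix $n_1>N+1$ and $\rho$ such that, for all small $\delta$, passing the tests of $n_1$ consecutive steps in $\BB$ implies $|\zeta_n|\leq\rho_0$ at their end.

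\emph{A safe region.} If $|\zeta_n|$ is small, then during step $n$ the history and the readings are within $C(|\zeta_n|+\delta)$ of $\bar z$ and $\bar Y$. So there is $\rho_1\in(0,\rho_0)$ such that, for all small $\delta$, the bound $|\zeta_n|\leq\rho_1$ implies that the tests of step $n$ are passed and that $\|z(t)-\bar z\|\leq\eps/2$ during this step. For small $\delta$, \eqref{eq:iss} also shows that the balls of radii $\rho_0$ and $\rho_1$ are invariant, and that the first is mapped into the second in a fixed number $n_2$ of steps. Finally, for small $\delta$, the input is nonzero for a time at most $\eps$ in each unit interval contained in a hold. Fix such a $\delta$. Since $\bar z$ is attainable, we can choose $u^\sharp$ so that every transfer starting in $\BB$ ends with $|\zeta_0|\leq\rho_1$.

\emph{Conclusion.} Consider a solution from the time it enters $\BB$. Within a bounded time, a hold is in progress. If it passes the tests of its next $n_1+n_2$ steps, then $|\zeta_n|\leq\rho_1$ from then on, and it is never aborted. Otherwise it is aborted within a bounded time. The following transfer then starts in $\BB$, so the next hold has $|\zeta_n|\leq\rho_1$ for all $n$. In both cases, \eqref{eq:goal} holds after a bounded time.
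\end{proof}

\begin{proof}[of Theorem~\ref{th:univ}]
\emph{The controller.} A \emph{trial} is specified by the following data: a piecewise constant input $u^\sharp$ with rational values, switching times and duration, the duration being at least $1$; rationals $0<\delta\leq h$; integers $k,N\geq1$ with $Nh\geq d_c$; and rational matrices $P,Q,R$ of compatible sizes.

A trial applies $u^\sharp$ and then runs steps $n=0,1,\dots$ of length $h$. Step $n$ is divided into $2^n$ equal parts. Each part starts with a burst of total duration $\delta4^{-n}/(k+n)$, made of one probe for each $a\in U_{k+n}$, all of equal width. Outside the bursts, $u=v_n\in\R$, where
\[
v_n=R\chi_n,\qquad \chi_{n+1}=P\chi_n+Q(\hat Y_{n-N}-\hat Y_{n-N-1}),\qquad\chi_0=0.
\]
Here $\hat Y_n$ collects the readings of the first burst of step $n$ at the amplitudes of $U_k$, and $\hat Y_j:=\hat Y_0$ for $j<0$. The probes of step $n$ contribute at most $\delta2^{-n}$ to $\int|u|$. The trial is aborted as soon as the controller finds that $|v_n|>(n+1)^{-2}$, or that two readings of step $n$ with the same amplitude differ by more than $(n+1)^{-2}$.

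There are countably many trials. List them so that each occurs infinitely often. The controller runs through the list, moving on whenever a trial is aborted. It depends only on $d_c$.

\emph{Some trial is never aborted.} Fix a system that satisfies the hypotheses, and take $k$ and $z^\star$ from Lemmas~\ref{lem:fin} and \ref{lem:main}. For a small rational $h$, let $F(\phi,v)$ be the history at time $h$ under the constant input $u=v$. At $z^\star$, we have $\sB v=v\,\sE(\alpha D_1,0)$. Nondegeneracy and Lemma~\ref{lem:samp}(b) give the hypothesis of Lemma~\ref{lem:stab} on left eigenvectors, and show that $1$ is not an eigenvalue. Lemma~\ref{lem:fin}(a), with $\theta=1$ and $\eta=0$, gives the hypothesis on right eigenvectors. Take $P,Q,R$ from Lemma~\ref{lem:stab}(c).

For a trial with these data that starts in $\BB$, \eqref{eq:iss} holds with $\delta_n=O(\delta2^{-n})$. Since $z^\star$ is attainable, we can choose $u^\sharp$ and $\delta$ to make $|\zeta_0|+\delta$ arbitrarily small, uniformly over $\BB$. Then
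\[
|\zeta_n|+\delta_n\leq C(|\zeta_0|+\delta)\tilde\gamma^n\qquad\text{for some }\tilde\gamma<1.
\]
A bound of the same form holds for $|v_n|$ and, uniformly in $a$, for the distance from $Y_a(z^\star)$ of each reading of step $n$ with amplitude $a$. If $|\zeta_0|+\delta$ is small enough, this trial is never aborted. Every solution eventually lies in $\BB$, and this trial occurs infinitely often in the list. So only finitely many aborts occur.

\emph{Any trial that is never aborted gives convergence.} The last trial need not be the one just constructed. Still, its tests imply $\int_0^\infty|u|<\infty$. Let $t_j\to\infty$. By Lemma~\ref{lem:cpt}, a subsequence of $z(t_j+\cdot)$ converges to an ancient solution $\tilde z$ of the unstimulated field.

Fix a dyadic number $a$. The function $t\mapsto Y_a(z_t)$ is eventually Lipschitz, and it is read on finer and finer grids. By the tests, its oscillation over step $n$ tends to zero. Hence $Y_a(\tilde z_t)$ does not depend on $t$. By continuity, this holds for all $a\in\R$. Responses of type (c) are not constant, so $x_1(\tilde z_t)$ does not depend on $t$. By Lemma~\ref{lem:gain}, $\tilde z$ coincides with its time shifts, so it is an equilibrium.

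Thus $z(t)$ approaches the set of equilibria. This set is compact, and its points are isolated because $\Delta(0)$ is invertible. It is therefore finite. Since $z$ is continuous, it converges to one equilibrium.
\end{proof}

\subsection{Admissibility and nondegeneracy}

\begin{proof}[of Theorem~\ref{th:gen}]
By (A3), each $G$ in Definition~\ref{def} satisfies, uniformly in $r$ as $s\to-\infty$,
\begin{equation}\label{eq:tail}
G(r,s)=g(r)\big(\ee^{\kappa s}+O(\ee^{\kappa's})\big),\qquad
\partial_sG(r,s)=g(r)\big(\kappa\ee^{\kappa s}+O(\ee^{\kappa's})\big).
\end{equation}
In the three cases, the continuous function $g$ is respectively
\[
c\,\psi_1\ee^{\kappa x_1(\bar z)},\qquad c\kappa\frac{\beta}{\tau_1}(W_\lambda\xi)_1\ee^{\kappa x_1(\bar z)},\qquad c\frac{\beta}{\tau_1}\big(\ee^{\kappa x_1(\phi)}-\ee^{\kappa x_1(\tilde\phi)}\big).
\]
For the third case, write the difference in $G$ as an integral of $S_1'$. By Lemma~\ref{lem:gain} and the definition of (c), $g\neq0$. Responses tend to zero at $-\infty$, so it suffices to show that they do not vanish identically.

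\medskip
\emph{(i)} Suppose that $\Phi\equiv0$. Let $b>0$ be the minimum of $\alpha$ on the support of $g$, and put $b':=b\kappa'/\kappa>b$. Taking $a=-t/\kappa$ and using \eqref{eq:tail} gives $\int_\Omega g\,\ee^{-t\alpha}=O(\ee^{-tb'})$ as $t\to+\infty$. Hence the entire function
\[
t\mapsto\int_{\{\alpha<b'\}}g\,\ee^{t(b'-\alpha)}\dd r
\]
is bounded on the positive real axis. It is also of exponential type and bounded on $\{\operatorname{Re}t\leq0\}$. By the Phragm\'en--Lindel\"of principle in the two right quadrants, it is bounded, hence constant. It tends to zero as $t\to-\infty$, so it vanishes.

Therefore $\int_{\{\alpha<b'\}}g\,\alpha^j=0$ for all $j\geq0$. Since $\alpha$ is injective, polynomials in $\alpha$ are dense in $C(\Omega)$. So $g=0$ on $\{\alpha<b'\}$, which contradicts the definition of $b$.

\medskip
\emph{(ii)} The functions $G$ do not depend on $\alpha$. We first show that, after normalizing the modes, they are indexed by countably many compact sets of finite dimension. We use Ma\~n\'e's theorem \cite{Man,CLR}: a compact subset $\mathcal K$ of a Banach space has finite upper box dimension if $\mathcal K\subset f(\mathcal K)$ for a map $f$ that is $C^1$ near $\mathcal K$, and whose derivative at each point of $\mathcal K$ is the sum of a compact operator and an operator of norm at most $1/8$.

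For type (b), the tuples $(\theta,\lambda,\bar z,\xi)$ with $\|\xi\|=1$ form a compact set, by compactness of modes. With $S^\theta:=(\theta S_1,S_2)$, they are fixed by the map
\[
(\theta,\lambda,z,\xi)\mapsto\big(\theta,\ \lambda,\ S^\theta(I+W_0z),\ (1+\lambda\tau)^{-1}(S^\theta)'(I+W_0z)W_\lambda\xi\big),
\]
whose derivative is compact. Type (a) is treated in the same way. For type (c), Ma\~n\'e's theorem applies to $\Att$ and the time-$t$ map of the unstimulated field for large $t$, by \eqref{eq:split}. We then use the sets $\{(\phi,\tilde\phi)\in\Att^2:\|x_1(\phi)-x_1(\tilde\phi)\|\geq1/j\}$, $j\geq1$.

Let $\mathcal K$ be one of these sets, and write $\Phi_{\omega,\alpha}$ for the response with parameter $\omega\in\mathcal K$. For fixed $a$, the formula for $\Phi_{\omega,\alpha}(a)$ is $C^1$ in $(\omega,\alpha)$ in the ambient spaces. For compact $\mathcal K'\subset\mathcal K$, the set
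\[
\mathcal O(\mathcal K'):=\{\alpha\in C^\nu_+:\Phi_{\omega,\alpha}\not\equiv0\text{ for all }\omega\in\mathcal K'\}
\]
is open. It remains to prove that $\mathcal O(\mathcal K)$ is dense. For this, it is enough that its closure contain every nonconstant polynomial $\alpha_0$ that is positive on $\Omega$.

Fix $\omega_0\in\mathcal K$ and an integer $m>\dim\mathcal K$. Replacing $G$ by its real or imaginary part, assume that the function $g$ of $\omega_0$ is real and nonzero. The set $\{g\neq0\}$ contains a ball, so it contains points $r_1,\dots,r_m$ at which $\alpha_0$ takes distinct values. By \eqref{eq:tail}, the functions $a\mapsto a\,\partial_sG(r_j,a\alpha_0(r_j))$ decay at distinct exponential rates as $a\to-\infty$, so they are linearly independent. Choose $a_1,\dots,a_m$ at which their matrix of values is invertible. The functions $r\mapsto a_i\partial_sG(r,a_i\alpha_0(r))$ are then linearly independent. So there are polynomials $\pi_1,\dots,\pi_m$ such that the matrix
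\[
\Big(\int_\Omega a_i\,\partial_sG(r,a_i\alpha(r))\,\pi_j(r)\dd r\Big)_{i,j}
\]
is invertible at $(\omega_0,\alpha_0)$. It remains invertible on $\mathcal K'\times V$, for a compact neighborhood $\mathcal K'$ of $\omega_0$ in $\mathcal K$ and an open neighborhood $V$ of $\alpha_0$.

Fix $\alpha\in V$ and put $\alpha_t:=\alpha+\sum_jt_j\pi_j$ for small $t\in\R^m$. By the implicit function theorem, the solutions $(\omega,t)$, with $\omega\in\mathcal K'$, of the $m$ equations $\Phi_{\omega,\alpha_t}(a_i)=0$ lie on countably many Lipschitz graphs $t=t(\omega)$. The corresponding values of $t$ form a set of Hausdorff dimension at most $\dim\mathcal K<m$, hence a null set. Thus $\mathcal O(\mathcal K')$ is dense in $V$. Covering $\mathcal K$ by finitely many sets $\mathcal K'$ shows that $\mathcal O(\mathcal K)$ is dense near $\alpha_0$.

\medskip
\emph{(iii)} Call $(w_{11},I_1)$ \emph{good} if, at each equilibrium of the unstimulated field, $\Delta(0)$ is invertible and $\dim\ker\Delta(\lambda)\leq1$ for $\operatorname{Re}\lambda\geq0$. A good field has finitely many equilibria and, by Lemma~\ref{lem:samp}(a), finitely many left modes up to scaling. Each satisfies $D_1\psi_1\neq0$. Nondegeneracy thus holds for $\alpha$ outside finitely many closed proper subspaces. Good pairs form an open set, by compactness of equilibria, boundedness of $\lambda$ in \eqref{eq:modes}, and upper semicontinuity of the kernel dimension of Fredholm operators. We prove that they are dense.

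At its zeros, the $C^1$ map $(z,I_1)\mapsto z-S(I+W_0z)$ has partial derivative $\Delta(0)$ in $z$, which is Fredholm of index zero. Its full derivative is onto, since a nonzero functional annihilating its range would be a left mode with $D_1\psi_1=0$. By the Sard--Smale theorem \cite{Sma}, applied to the projection of the zero set onto $I_1$, the operator $\Delta(0)$ is invertible at all equilibria for a dense set of $I_1$. The equilibria are then finite in number. Under small perturbations they move continuously, and no new ones appear. By openness, it suffices to obtain the bound on kernels at one equilibrium $z$ at a time.

For real $b\in C(\Omega^2)$, replace $w_{11}$ by $w_{11}+b$ and $I_1$ by $I_1-\int_\Omega b(\cdot,r')z_1(r')\dd r'$. This leaves $z$ and $D$ unchanged. Suppose that the largest kernel dimension is $m\geq2$. It is attained at finitely many points $\lambda_0$. At such a point, take bases $(\xi^j)$ and $(\psi^i)$ of right and left modes. Lyapunov--Schmidt reduction gives an $m\times m$ matrix $M(\lambda,b)$, of class $C^1$ near $(\lambda_0,0)$, that vanishes exactly when the perturbed kernel has dimension $m$. Its derivative in $b$ at $(\lambda_0,0)$ is
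\[
b\mapsto-\Big(\iint_{\Omega^2}(D_1\psi^i_1)(r)\,b(r,r')\,\ee^{-\lambda_0d_1(r,r')}\,\xi^j_1(r')\dd r'\dd r\Big)_{i,j}.
\]
By Lemma~\ref{lem:gain}, both families $(D_1\psi_1^i)$ and $(\xi_1^j)$ are linearly independent. The range of this derivative therefore spans $\mathbb C^{m\times m}$ over $\mathbb C$, and its real rank is at least $m^2\geq4$.

Choose a finite-dimensional real space $V$ of kernels $b$ on which the rank is at least $4$ for every $\lambda_0$. Near $(\lambda_0,0)$, the zeros of $M$ lie in a submanifold of $\mathbb C\times V$ of real dimension $\dim V-2$. Their projection onto $V$ is a null set. Away from the points $\lambda_0$, the kernel dimension stays below $m$ for small $b$, by semicontinuity. Hence an arbitrarily small $b$ lowers the largest kernel dimension. Finitely many repetitions bring it to at most $1$.
\end{proof}

\section{Remarks}

Some condition on the electrode is necessary. The next proposition and Theorem~\ref{th:gen}(i) show that a $C^1$ profile on an interval works for \emph{all} fields if and only if it is strictly monotone. In higher dimension, no $C^1$ profile works for all fields, so the residual set of Theorem~\ref{th:gen}(ii) has to depend on the field when $\nu\geq1$.

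\begin{prop}
Let $\alpha\in C^1_+$. Assume that $q\geq2$, or that $\Omega$ is an interval and $\alpha$ is not injective. Then the conclusion of Theorem~\ref{th:main} fails for some field satisfying (A1)--(A3), even if the input may depend on the full state.
\end{prop}

\begin{proof}
We first find $g\in C(\Omega)$, $g\neq0$, with $\int_\Omega g\,f(\alpha)=0$ for all continuous $f$. If $\alpha$ is constant on a ball, take $g$ of mean zero supported in it. Otherwise, if $q\geq2$, take $g=\partial_i\alpha\,\partial_j\varphi-\partial_j\alpha\,\partial_i\varphi$ for suitable $i\neq j$ and a test function $\varphi$, and integrate by parts. On an interval, Sard's theorem gives a regular value of $\alpha$ taken at two interior points. Take $g=\varphi(\alpha)|\alpha'|$ near one and $g=-\varphi(\alpha)|\alpha'|$ near the other, with $\varphi$ supported close to that value.

Normalize $\int g^2=1$. Choose constants $I_1$ and $b$ with $bS_1'(I_1)=3$. Set $\tau_i=1$, $d_j=0$ and $w_{11}(r,r')=b\,g(r)g(r')$, with all other kernels zero. Since $\int g\,S_1(I_1+\alpha u)=0$, the function $m:=\int g\,z_1$ satisfies $\dot m=\mu(t)m$, where
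\[
\mu=-1+b\int_\Omega g^2\int_0^1S_1'(I_1+\alpha u+sbgm)\dd s\dd r.
\]
Thus $|\mu|\leq C$ for all inputs, and $\mu\geq1$ when $u=0$ and $|m|$ is small. Solutions with $m(0)=0$ have $m\equiv0$. If \eqref{eq:goal} can be achieved for all $\eps$, it follows that $\int g\,z_1^\star=0$. Now take $m(0)\neq0$ and $\eps$ small. By \eqref{eq:goal}, $\log|m|$ eventually increases by at least $1-\eps-C\eps>0$ per unit time. This contradicts the boundedness of $m$.
\end{proof}

Assumption (A2) cannot simply be dropped either, since the input has no effect on the second population when $w_{21}=0$. For a single population, the assumption is void, and no smallness condition remains.

The proof of Theorem~\ref{th:main} assumes nothing about the phase of the controller when the state enters $\BB$. That controller therefore restores \eqref{eq:goal} after any disturbance of the field that lasts a finite time. Since $U$ does not depend on $\eps$, the mean of $|u|$ is eventually $O(\eps)$. If the model is known and nondegenerate, the particular trial built in the proof of Theorem~\ref{th:univ} gives exponential convergence to $z^\star$ from all of $\BB$.

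These results do not reproduce every feature of the distributed law of \cite{CDPS}. They require continuous rather than square-integrable data. They assert global convergence, practical or exact, but neither Lyapunov stability nor input-to-state stability, and the transfer phase temporarily silences the first population. When the unstimulated field has several equilibria, we do not choose the one that is reached.

Finally, the constructions are not quantitative. The controller of Theorem~\ref{th:univ} relies on exhaustive search, on exact readings, and on probes whose amplitudes grow while their total contribution stays finite. It shows that knowledge of the model is not needed in principle, but it is not a clinical protocol. Bounds on the number of amplitudes, the pulse widths and the tolerable noise remain to be found.

\end{document}
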